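# Sharp Bounds for Nonlinear Impulse Responses to a Sign-Restricted Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for recursive nonlinear impulse responses usually presumes an identified structural shock. We determine what can be learned when the shock is known only through sign restrictions. The model is a nonparametric structural autoregression with independent innovations and a smooth invertible impact map. One shock obeys sign restrictions at arbitrary horizons, imposed at every value of the impact innovations, and possibly zero restrictions on impact. Suppose that at least three variables may move on impact and that some regular model satisfies the restrictions. We prove that the identified set for the joint law of the shock and the data consists, up to closure, of all laws under which the data are stochastically increasing in the shock, for the order that the restrictions generate. Invertibility therefore adds no information, and the closed identified set of normal-rank responses is convex and contains zero. The characterization can fail with two variables. With three or more, it makes Cholesky identification of the last shock discontinuous: once the zeros are relaxed by any amount, the responses are no longer bounded away from zero. Without zero restrictions, a linear program on the residuals of a consistently fitted model estimates the sharp bounds with no bandwidth, provided the restrictions are known, or are smooth, consistently estimated and include elasticity bounds.

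## 1 Introduction

### 1.1 The unresolved sign-restriction problem

A nonlinear impulse response compares two simulated futures, one of which starts from a perturbed structural innovation. In Gouriéroux and Lee (2023), the perturbation is a fixed shift of the innovation's normal score. Vianna (2026) estimates this normal-rank response from residual order statistics and obtains inference without smoothing, provided the structural transition is parametric and identified.

That proviso carries the economic content. The data reveal only the transition law. Any smooth invertible transformation of the innovations that preserves their distribution gives another structural model with the same transition law and, in general, different responses.

In a linear Gaussian model these transformations are rotations, and a standard way to discipline them is to restrict the signs of some responses to one shock (Uhlig, 2005). In a nonlinear model they form an infinite-dimensional group. A sign restriction becomes a system of differential inequalities for a diffeomorphism that must also reproduce a given distribution. To our knowledge, the responses that survive such restrictions have not been characterized.

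Our starting point is the Jacobian of the inverse rank shift, which appears in Vianna's influence functions. It turns the response into a linear functional of one object, the joint law of the shock's rank and the impact outcome. We find the joint laws that sign-restricted models can generate.

### 1.2 Contributions

Our main result is Theorem 3.3. A sign-restricted shock can move the outcome only along certain curves, so the outcome must be stochastically increasing in the shock for the order defined by those curves. We prove that, up to closure, this necessary condition is also sufficient. The theorem requires that at least three variables be free to move on impact and that one regular model satisfy the restrictions. The restrictions themselves may be nonlinear and may concern any horizons. A nonconvex problem over diffeomorphisms thus reduces to linear inequalities on a probability measure. A counterexample shows that three cannot be replaced by two.

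Next, we draw the consequences under the same conditions. The sharp bounds equal those of a model with arbitrarily many shocks, and they always include zero. The sign of a response is identified only if the restrictions force it along every admissible curve. Exact zeros point identify the last shock of a Cholesky ordering, but the identified set under approximate zeros does not shrink to that point unless the response is zero.

Finally, we estimate the sharp bounds by a linear program whose weights are increments of the inverse rank shift. Theorem 5.1 proves consistency in the absence of zero restrictions. We do not derive a rate or a limit distribution.

### 1.3 Relation to the literature

For linear models, sign and zero restrictions are well understood (Uhlig, 2005; Arias, Rubio-Ramírez and Waggoner, 2018; Gafarov, Meier and Montiel Olea, 2018). For nonlinear models, Hyvärinen and Pajunen (1999) show that independence does not identify the shocks. Gouriéroux and Lee (2025) describe the equivalent models through measure-preserving maps and list sign restrictions among the possible remedies. Kolesár and Plagborg-Møller (2025) show that non-Gaussianity has essentially no identifying power nonparametrically, and they explicitly leave sign restrictions aside.

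Recent positive results add structure. Duffy and Mavroeidis (2026) obtain identification up to an orthogonal matrix in a separable class. Virolainen (2026) uses independent innovation analysis, and arXiv:2612.47131 imposes global sign restrictions through a single-index impact map. We impose no such structure.

The proof draws on several ideas from elsewhere. The passage from stochastic dominance to ordered random variables is due to Strassen (1965) and Kamae, Krengel and O'Brien (1977), and we use the version of Kellerer (1984). Eckstein and Miller (2017) study such dominance for the causal order of a spacetime. Our restrictions are a multivariate form of monotone treatment response (Manski, 1997).

Brenier and Gangbo (2003) approximate measure-preserving maps by diffeomorphisms, with no constraint on derivatives. Shnirelman (1994) approximates random incompressible flows by smooth ones and also meets a threshold in the dimension. Katok's example (Milnor, 1997) shows that regular curves can carry very irregular conditional measures. The construction in Appendix C is in their spirit. Its task is to respect a derivative constraint at every point while controlling the conditional ranks along the curves.

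### 1.4 Organization

Section 2 sets out the response and the restrictions. Section 3 characterizes the identified set. Section 4 treats approximate zeros, Section 5 treats estimation, and Section 6 concludes. Appendices A–C contain the construction and Appendix D the remaining proofs.

## 2 Population response and sign restrictions

### 2.1 A Gaussian model that displays the identification problem

Let $X\sim N(0,\Sigma)$, with $\Sigma$ nonsingular, be the forecast error of a linear vector autoregression. Restrict the impact vector $b$ of a standard normal shock $Z$ to an open polyhedral cone $C$. An invertible linear model requires $b'\Sigma^{-1}b=1$, so a narrow cone nearly determines $b$. With more shocks than variables, $X=bZ+V$ with $V\sim N(0,\Sigma-bb')$ is possible whenever $b'\Sigma^{-1}b\le 1$, and the length of $b$ is undetermined.

Now keep invertibility and drop linearity. Write $X=g(Z,A)$, where $A$ collects the other shocks and $\partial_z g\in C$ everywhere. For a narrow cone, the curves $z\mapsto g(z,a)$ are nearly parallel, never meet, and fill the space. One might expect the response to remain close to the linear one. Corollary 4.2 shows that, with three or more variables, the whole solid section of the ellipsoid is approached.

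### 2.2 Structural response in the general model

Let $Y_t\in\mathbb R^n$ be a Markov process driven by $n$ innovations that are independent across components and over time. Fix an initial state $y$, which may include lags. Let $X$ denote $Y_1$ given that state, and let $\mu$ be its law.

Expressing each innovation through its normal score gives
$$X=g(Z,A),\qquad (Z,A)\sim N(0,I_n),$$
where $Z$ is the shock of interest and $A\in\mathbb R^d$, $d=n-1$. A *model* is a $C^\infty$ diffeomorphism $g$ of $\mathbb R^n$ with $g(Z,A)\sim\mu$. Non-Gaussian innovations with smooth positive densities are included, because their quantile functions can be absorbed into $g$. No restriction links the impact maps at different states.

For a horizon $h$ and a vector $c$, let
$$m(x)=\mathbb E[c'Y_h\mid Y_1=x,\ \text{initial state } y].$$
Both $\mu$ and $m$ are determined by the transition law. The normal-rank response to a shock of size $\delta$ is $\mathbb E[m(g(Z+\delta,A))-m(g(Z,A))]$.

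Let $P=\Phi(Z)$ be the rank of the shock, and let $\Pi_g$ be the law of $(P,X)$. With $\rho_\delta(p)=\Phi(\Phi^{-1}(p)-\delta)$, a Gaussian change of measure shows that the response equals $\psi(\Pi_g)$, where
$$\psi(\Pi)=\int m(x)\,w(p)\,\mathrm d\Pi(p,x),\qquad w(p)=\rho_\delta'(p)-1=e^{\delta\Phi^{-1}(p)-\delta^2/2}-1. \tag{1}$$
The weight $w$ has finite moments of all orders. A *coupling* is any law on $(0,1)\times\mathbb R^n$ whose marginals are uniform and $\mu$.

### 2.3 The restrictions and the order they generate

Given functions $r_1,\dots,r_J$ and an integer $1\le n_1\le n$, define
$$C(x)=\{b\in\mathbb R^n:\ b_1>0,\quad b_i=0\text{ for } i>n_1,\quad \nabla r_j(x)'b>0\text{ for } j\le J\}.$$
A model is *admissible* if
$$\partial_z g(z,a)\in C(g(z,a))\qquad\text{for all }(z,a). \tag{2}$$
Thus the shock raises the first variable, and only the first $n_1$ variables may move on impact. The functions $r_j$ cover the usual restrictions:

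- An impact sign is $r_j(x)=\pm x_i$.
- A sign at a later horizon takes $r_j$ to be plus or minus the corresponding forecast function $m$.
- An elasticity bound (Kilian and Murphy, 2012) is the pair $\bar c\,x_1\pm x_i$.

The other shocks are unrestricted. In a linear model, (2) is the usual sign restriction.

A piecewise smooth curve is *admissible* if its one-sided velocities at each point $x$ lie in $C(x)$. Write $x\prec x'$ if a nonconstant admissible curve runs from $x$ to $x'$. A Borel set $G$ is *absorbing* if $x\in G$ and $x\prec x'$ imply $x'\in G$. When the $r_j$ are linear, $x\prec x'$ just means $x'-x\in C$.

A coupling is *monotone* if, for every absorbing $G$,
$$p\longmapsto \mathbb P(X\in G\mid P=p)\quad\text{has a nondecreasing version.} \tag{3}$$
Equivalently, $p\mapsto\Pi((0,p]\times G)$ is convex. Let $\mathcal M$ be the set of monotone couplings.

## 3 The identified set

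**Assumption 3.1 (Regularity).**

1. The functions $r_j$ are continuously differentiable.
2. There is an admissible model $g_0$ whose first component maps each line $\mathbb R\times\{a\}$ onto $\mathbb R$.
3. Each reported $m$ belongs to $L^q(\mu)$ for some $q\in(1,\infty)$.

Part 2 says that the restrictions are compatible with the data in a regular way. It implies that $\mu$ has a smooth positive density $f$. It holds, for example, when $C$ is a constant nonempty cone and $\mu$ is a finite mixture of nondegenerate normal laws. In that case, take conditional ranks along parallel lines with a direction in $C$.

**Proposition 3.2 (Necessity).** *The set $\mathcal M$ is convex and weakly compact. Suppose $X=\Gamma(Z,V)\sim\mu$, where $V$ is any random element independent of $Z$ and each $\Gamma(\cdot,V)$ is an admissible curve. Then the law of $(\Phi(Z),X)$ belongs to $\mathcal M$.*

The proposition allows any number of other shocks and does not use invertibility. The main theorem says that invertible models already exhaust $\mathcal M$.

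**Theorem 3.3 (Sharp characterization).** *Suppose Assumption 3.1(1)–(2) holds and $n_1\ge3$. Then the weak closure of $\{\Pi_g: g\text{ admissible}\}$ equals $\mathcal M$.*

**Corollary 3.4 (Sharp bounds).** *Suppose Assumption 3.1 holds and $n_1\ge 3$. Stack finitely many responses at the state $y$, with any horizons, variables and shock sizes. The closure of their identified set is the compact convex set $\{\psi(\Pi):\Pi\in\mathcal M\}$. For a single response, every value strictly between*
$$\underline\psi=\min_{\Pi\in\mathcal M}\psi(\Pi)\qquad\text{and}\qquad\overline\psi=\max_{\Pi\in\mathcal M}\psi(\Pi)$$
*is attained by an admissible model.*

**Corollary 3.5 (Magnitudes and signs).** *Under the conditions of Corollary 3.4, the closed identified set contains zero. If $\delta>0$ and $m$ is continuous, then the response is nonnegative in every admissible model if and only if $m(x)\le m(x')$ whenever $x\prec x'$.*

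Excluding zero requires further information, such as a lower bound on the average effect of the shock on the first variable. Corollary 3.4 covers finitely many strict linear inequalities on the stacked responses as well. If some point of the convex set satisfies them, the new closed identified set is its intersection with their weak versions.

### 3.1 Interpretation and the role of dimension

The proof of Theorem 3.3 has three parts. A monotone coupling is first approximated by finitely many bundles of admissible curves. These bundles overlap, so they describe a noninvertible model.

We then cut the space into thin slabs and divide the slabs among the bundles. Each bundle is split into narrow tubes. A tube keeps its full width in its own slabs and contracts to a thread elsewhere. Because the tubes are narrow, this barely changes the slopes of their curves.

Finally, the threads must pass one another and pierce the other tubes. In three or more dimensions they can do so at an arbitrarily small cost in probability. The resulting disjoint curves extend to an invertible model. In the plane this last step is unavailable, and the theorem itself fails.

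**Proposition 3.6 (Two variables).** *Let $n=n_1=2$, and require the shock to raise both variables. There is a mixture $\mu$ of four normal laws, satisfying Assumption 3.1(1)–(2), for which some monotone coupling is not a weak limit of couplings of admissible models.*

**Table 1. What the restrictions identify**

| Variables free on impact | Closed identified set of couplings | Result |
|---|---|---|
| $n_1=1$ | A single point | Proof of Theorem 4.1(1) |
| $n_1=2$ | Contained in $\mathcal M$, sometimes strictly | Propositions 3.2 and 3.6 |
| $n_1\ge3$ | Equal to $\mathcal M$ | Theorem 3.3 |

## 4 What approximate zeros change under the same target

Let $x_1$ be a policy variable placed last in a Cholesky ordering. Its shock moves no other variable on impact, so $n_1=1$ and $J=0$. Such timing assumptions are usually defended as approximations. For a tolerance $\tau>0$, replace them with
$$|\partial_z g_i|<\tau\,\partial_z g_1,\qquad i=2,\dots,n, \tag{4}$$
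and let $I_\tau$ be the closure of the resulting identified set for one response.

**Theorem 4.1 (Discontinuity of the Cholesky scheme).** *Let $n\ge3$ and $\delta>0$, and let $m$ be continuous. Suppose Assumption 3.1 holds for the exact zero restrictions.*

1. *Under the exact zeros, all admissible models have the same response $\psi^0$.*
2. *For every $\tau>0$, the interval $I_\tau$ contains both $0$ and $\psi^0$.*
3. *If $m$ is nondecreasing in $x_1$, then $\bigcap_{\tau>0}I_\tau=[0,\psi^0]$.*
4. *If $m$ is neither nondecreasing nor nonincreasing in $x_1$, then $\bigcap_{\tau>0}I_\tau$ contains a neighborhood of zero.*

Under the monotonicity in part 3, the Cholesky response survives only as an upper bound in the limit. In the case of part 4, even its sign depends on the zeros being exact.

**Corollary 4.2 (Linear Gaussian reduced form).** *Let $\mu=N(0,\Sigma)$ with $\Sigma$ nonsingular, let the stacked forecast functions be $m(x)=\Psi x$, and let $\delta>0$. Suppose the restrictions are linear, with a nonempty cone $C$ and $n_1\ge3$. The closed identified set is*
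$$\{\delta\Psi b:\ b\in\overline C,\ b'\Sigma^{-1}b\le1\}.$$

Here the nonparametric set consists of the segments joining zero to the points of the closed linear identified set. Linearity of the structural model is what keeps the responses away from zero. It plays no role in bounding how large they can be.

## 5 Bandwidth-free estimation of the bounds

Fit any model for the transition law, for example the one in Vianna (2026). Its innovations need not be the structural shocks. Let $\hat x_t$ be the outcome obtained by applying residual vector $t$ at the state $y$. Let $\hat m_t$ be the forecast from $\hat x_t$, computed by the empirical-residual recursion. Let $\prec_T$ be the relation generated by estimated restrictions $\hat r_j$.

For an integer $K$, set
$$w_k=\rho_\delta(k/K)-\rho_\delta((k-1)/K)-1/K$$
and define
$$\hat\psi_K=\max\ \sum_{k=1}^K w_k\sum_{t=1}^T\hat m_t\,\nu_k(t). \tag{5}$$
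The maximum is over probability vectors $\nu_1,\dots,\nu_K$ on $\{1,\dots,T\}$ that meet two constraints:

- $K^{-1}\sum_k\nu_k(t)=1/T$ for every $t$.
- For each $k<K$, some nonnegative matrix with margins $\nu_k$ and $\nu_{k+1}$ is supported on the pairs $(t,t')$ with $t=t'$ or $\hat x_t\prec_T\hat x_{t'}$.

Given the relation $\prec_T$, this is a linear program with $O(KT^2)$ variables. Applying it to $-\hat m_t$ and changing the sign gives the lower bound.

**Theorem 5.1 (Consistency).** *Suppose Assumption 3.1 holds and $n_1=n\ge3$. Suppose the empirical law of $(\hat x_t,\hat m_t)$ converges weakly in probability to the law of $(X,m(X))$, and $T^{-1}\sum_t|\hat m_t|^q=O_{\mathbb P}(1)$. Assume one of the following.*

- *(a) The restrictions are known, and $\hat r_j=r_j$.*
- *(b) The $r_j$ are twice continuously differentiable, $\hat r_j\to r_j$ in probability in $C^1$ on compact sets, and the restrictions include known bounds $|b_i|<\bar c\,b_1$ for $i=2,\dots,n$.*

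*Then $\hat\psi_{K_T}\to\overline\psi$ in probability for every sequence $K_T\to\infty$.*

There is no upper limit on the growth of $K_T$. Like the number of simulated paths, it controls numerical accuracy and involves no trade-off between bias and variance.

## 6 Conclusion

When at least three variables can move on impact and a regular admissible model exists, pointwise sign restrictions on one shock say that the data are stochastically increasing in that shock. Up to closure, they say nothing more. This gives sharp bounds on normal-rank responses and shows that the Cholesky scheme depends on its zeros being exact.

The models that approach the bounds may have rapidly varying derivatives. Quantitative smoothness bounds, or restrictions linking different states, could therefore narrow the set. Pointwise restrictions on several shocks and the limit distribution of (5) are not covered here.

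## Appendix A. From families of curves to structural models

Assumption 3.1(1)–(2) is maintained throughout Appendices A–C. Write $x=(s,u)\in\mathbb R\times\mathbb R^d$. Let $\mathbb L\subset\mathbb R^d$ be the span of the first $n_1-1$ coordinate vectors, and let $u^{\mathbb L}$ be the projection of $u$ on $\mathbb L$.

An admissible curve is a graph $u=\xi(s)$. Call a slope $v\in\mathbb L$ admissible at $x$ if $(1,v)\in C(x)$. We use two facts repeatedly. The admissible slopes at a point form a convex set, and the admissible pairs $(x,v)$ form an open subset of $\mathbb R^n\times\mathbb L$.

A *test function* is a 1-Lipschitz map $\ell:[0,1]\times\mathbb R^n\to[-1,1]$, and $\Pi\ell$ denotes its integral. Test functions generate the weak topology.

### A.1 Slope fields

Call the curves $g_0(\cdot,a)$ *reference curves*, and let $v_0(x)$ be the slope of the one through $x$. Let $\mathcal V$ be the convex set of smooth fields $v:\mathbb R^n\to\mathbb L$ that are admissible everywhere and equal $v_0$ outside a compact set.

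**Lemma A.1.** *For $v\in\mathcal V$, the solutions of $u'=v(s,u)$ exist for all $s$ and are the curves $g(\cdot,a)$ of an admissible model. In that model, $P$ is the conditional rank of $s$ under $\mu$, given the solution through $X$. Its coupling $\Pi_v$ is weakly continuous along segments in $\mathcal V$.*

*Proof.* By Assumption 3.1(2), the first coordinate $s$ and the reference label $a$ form a global smooth coordinate system. In it, $\mu$ has density $\partial_1F(s,a)\phi(a)$, where $F$ is the rank in the model $g_0$ and $\phi$ is the standard normal density on $\mathbb R^d$.

In these coordinates the differential equation has a right-hand side with compact support in $(-L,L)\times\mathbb R^d$, for some $L$. Its flow $\Theta_s$, started at $-L$, therefore exists for all $s$. The mass accumulated along the solution with initial label $a$ is
$$H(s,a)=\int_{-\infty}^s\partial_1F(s',\Theta_{s'}a)\,\phi(\Theta_{s'}a)\det D\Theta_{s'}(a)\,\mathrm ds'.$$
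The integrals over $s'<-L$ and over $s'>L$ equal
$$F(-L,a)\phi(a)\qquad\text{and}\qquad\{1-F(L,\Theta_La)\}\,\phi(\Theta_La)\det D\Theta_L(a).$$
Hence $H(s,a)$ and $H(\infty,a)$ are smooth and positive, $\partial_sH>0$, and $H(\infty,a)=\phi(a)$ for large $|a|$.

The successive conditional normal scores of the density $H(\infty,\cdot)$ (Rosenblatt, 1952) therefore define a smooth diffeomorphism $R$ of $\mathbb R^d$. The map
$$(s,a)\longmapsto\big(\Phi^{-1}\{H(s,a)/H(\infty,a)\},\,R(a)\big)$$
is a diffeomorphism carrying $\mu$ to $N(0,I_n)$. Its inverse, written in the original coordinates, is a model $g$. The vector $\partial_zg$ is a positive multiple of $(1,v)$, so $g$ is admissible. Along a segment of fields, the rank of each fixed $x$ varies continuously, which gives the last claim. ∎

### A.2 Two continuity properties

Consider curves $s\mapsto x(a,s)$ indexed by a label $a$, and a finite measure $\nu$ with density $\varrho(a,s)$. Its conditional rank is
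$$P_\nu(a,s)=\int_{-\infty}^s\varrho(a,s')\,\mathrm ds'\Big/\int_{\mathbb R}\varrho(a,s')\,\mathrm ds',$$
with $0/0=0$. Let $\mathcal R(\nu)$ be the image of $\nu$ under $(a,s)\mapsto(P_\nu(a,s),x(a,s))$. For the solutions of a field $v$, Lemma A.1 says that $\mathcal R(\mu)=\Pi_v$.

**Lemma A.2.** *For two measures on the same family of curves and any test function $\ell$,*
$$|\mathcal R(\nu)\ell-\mathcal R(\nu')\ell|\le3\|\varrho-\varrho'\|_1.$$

*Proof.* Suppose a label has $\nu$-mass $N>0$. The numerator and the denominator of its rank each change by at most $\int|\varrho-\varrho'|\,\mathrm ds$, so
$$|P_\nu-P_{\nu'}|\le2N^{-1}\int|\varrho-\varrho'|\,\mathrm ds.$$
Integrating against $\nu$ shows that changing the rank costs at most $2\|\varrho-\varrho'\|_1$. Changing the integrating measure costs at most $\|\varrho-\varrho'\|_1$. ∎

**Lemma A.3.** *If $m\in L^q(\mu)$ and $w\in L^{q'}(0,1)$, where $1<q<\infty$ and $1/q+1/q'=1$, then $\Pi\mapsto\int mw\,\mathrm d\Pi$ is weakly continuous on couplings.*

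*Proof.* Approximate $m$ and $w$ in these norms by bounded continuous functions. Since the marginals are fixed, Hölder's inequality makes the error uniform over couplings. ∎

## Appendix B. From monotone couplings to bundles of curves

### B.1 Random chains

We use the following theorem of Kellerer (1984, Corollary 2.18 and Proposition 3.3). For probability measures $\nu,\nu'$ on $\mathbb R^n$ and a Borel set $E\subset\mathbb R^n\times\mathbb R^n$,
$$\sup\mathbb P\{(X,X')\in E\}=\inf\{\nu(B)+\nu'(B'):\ E\subset(B\times\mathbb R^n)\cup(\mathbb R^n\times B')\}. \tag{6}$$
The supremum is over joint laws with marginals $\nu,\nu'$, and the infimum is over Borel sets.

Divide $(0,1)$ into $K$ equal bins. For a coupling $\Pi$, let $\nu_k$ be the law of $X$ given that $P$ lies in bin $k$. Then $K^{-1}\sum_k\nu_k=\mu$. Let $\Pi_K$ be the coupling obtained by redrawing $P$ uniformly within its bin. It satisfies $|\Pi_K\ell-\Pi\ell|\le1/K$ for every test function.

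**Lemma B.1.** *For $\Pi\in\mathcal M$ and $\eta>0$, there are random vectors $X_k\sim\nu_k$ with $\mathbb P(X_1\prec\dots\prec X_K)>1-\eta$.*

*Proof.* An admissible curve remains admissible after adding a small affine function of its parameter whose derivative lies in $\mathbb R\times\mathbb L$. Hence $\prec$ is relatively open in $\{(x,x'):x'-x\in\mathbb R\times\mathbb L\}$, and so it is $\sigma$-compact.

For compact $F$, the set $F^+=\{x':x\prec x'\text{ for some }x\in F\}$ is $\sigma$-compact and absorbing. The set $F\setminus F^+$ meets each reference curve at most once, so it is $\mu$-null by Fubini's theorem. Since $\nu_k\le K\mu$, condition (3) gives
$$\nu_k(F)\le\nu_k(F^+)\le\nu_{k+1}(F^+).$$

Suppose $B,B'$ cover the relation $\prec$ as in (6). Every compact $F$ disjoint from $B$ has $F^+\subset B'$. By inner regularity, $\nu_k(B)+\nu_{k+1}(B')\ge1$. Thus (6) supplies a joint law of $(X_k,X_{k+1})$ under which $X_k\prec X_{k+1}$ with probability above $1-\eta/K$. Join these laws into a Markov chain. ∎

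### B.2 Finite systems of bundles

A *system of bundles* consists of a continuous probability density $\kappa$ supported on a closed cube $U\subset\mathbb R^d$ centered at zero, together with finitely many triples $(I_i,\xi_i,\lambda_i)$ such that:

- $I_i$ is a compact interval, and $\xi_i$ is smooth on a neighborhood of it;
- the graph of $\xi_i+a$ over $I_i$ is admissible for every $a\in U$;
- $\lambda_i\ge0$ is continuous on $\mathbb R$ and vanishes outside $I_i$.

The curves carry the labels $(i,a)$ and the measure $\nu$ with density $\lambda_i(s)\kappa(a)$. Bundle $i$ contributes the density $f_i(s,u)=\lambda_i(s)\kappa(u-\xi_i(s))$ to the outcome.

**Lemma B.2.** *For $\Pi\in\mathcal M$ and finitely many test functions $\ell$, there are systems of bundles for which $\|\sum_if_i-f\|_1$ and all the errors $|\mathcal R(\nu)\ell-\Pi\ell|$ are arbitrarily small.*

*Proof.* Fix $K$ and $\eta$, and take the random chain of Lemma B.1.

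*Step 1: smooth interpolation.* Every chain $x_1\prec\dots\prec x_K$ lies in the interior of a smooth admissible arc. To see this, concatenate connecting curves, prolong both ends by reference curves, and mollify the graph. Near a corner, the new slope is close to a convex combination of the one-sided slopes. It is therefore admissible with a margin that stays positive as the mollification shrinks. Adding small $\mathbb L$-valued multiples of fixed bump functions restores exact interpolation.

*Step 2: a uniform scale.* For an integer $M$, put $U=[-1/M,1/M]^d$. To a tuple $(s_k,u_k)_{k\le K}$, attach the windows $[s_k-M^{-3},s_k+M^{-3}]$. Let $\mathcal G_M$ be the set of tuples whose windows are disjoint and increasing and for which there is a smooth $\xi$ with these properties:

- its domain is a compact interval containing the windows in its interior;
- its translates by $U$ are admissible;
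- $|\xi(s)-u_k|<M^{-2}$ on window $k$.

The set $\mathcal G_M$ is open. By Step 1, each chain belongs to it for all large $M$. So the random tuple lies in $\mathcal G_M$ with probability above $1-2\eta$ when $M$ is large.

*Step 3: sampling.* Let $\kappa(a)=M^d\kappa_1(Ma)$ for a fixed smooth density $\kappa_1$ supported on $[-1,1]^d$. Let $\lambda$ be a continuous density supported on $[-M^{-3},M^{-3}]$, and put $\varphi_M(s,u)=\lambda(s)\kappa(u)$. Draw $N$ independent copies $(X_{ik})_{k\le K}$ of the tuple, with $X_{ik}=(s_{ik},u_{ik})$. As $N\to\infty$, in probability,
$$\frac1{NK}\sum_{i,k}\varphi_M(\cdot-X_{ik})\to\varphi_M*f\ \text{ in }L^1,\qquad\frac1N\sum_{i,k}\int_{\text{bin }k}\ell(p,X_{ik})\,\mathrm dp\to\Pi_K\ell.$$
The first limit follows from the pointwise law of large numbers in mean and dominated convergence. Fix a realization for which these errors are below $\eta$ and at most $3\eta N$ tuples lie outside $\mathcal G_M$. Discard those tuples. For each remaining one, take its curve $\xi_i$ and set $\lambda_i=(NK)^{-1}\sum_k\lambda(\cdot-s_{ik})$.

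*Step 4: errors.* Replacing $\kappa(u-u_{ik})$ with $\kappa(u-\xi_i(s))$ costs at most $\|\nabla\kappa\|_1M^{-2}=O(1/M)$ in $L^1$. On window $k$ of bundle $i$, the conditional rank is uniform on bin $k$ and the outcome is within $O(1/M)$ of $X_{ik}$. Therefore
$$\Big\|\sum_if_i-f\Big\|_1\le4\eta+\|\varphi_M*f-f\|_1+O(1/M),$$
$$|\mathcal R(\nu)\ell-\Pi\ell|\le4\eta+1/K+O(1/M).$$
Choose $K$ large, $\eta$ small, and then $M$ large. ∎

## Appendix C. Separating the bundles

**Proposition C.1.** *Let $n_1\ge3$. For any system of bundles, finitely many test functions $\ell$, and $\eta>0$, there is $v\in\mathcal V$ such that, for each $\ell$,*
$$|\Pi_v\ell-\mathcal R(\nu)\ell|\le3\Big\|\sum_if_i-f\Big\|_1+16\eta.$$

*Proof.* On bundle $i$ we use the coordinates $(s,a)$, where $u=\xi_i(s)+a$. This change of variables has unit Jacobian.

*Step 1: divide the space among the bundles.* Put
$$\alpha_i=f_i\Big/\max\Big(f,\sum_jf_j\Big).$$
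These functions are continuous, and their sum is at most one. Let $\tilde\nu$ have density $\alpha_if$ on bundle $i$. Then $\tilde\nu\le\nu$ and
$$\|\nu-\tilde\nu\|_1=\int\Big(\sum_if_i-f\Big)^+,\qquad1-\|\tilde\nu\|_1=\int\Big(f-\sum_if_i\Big)^+. \tag{7}$$
For an integer $N$, define the disjoint open sets
$$O_i=\Big\{(s,u):\ \sum_{j<i}\alpha_j(s,u)<Ns-\lfloor Ns\rfloor<\sum_{j\le i}\alpha_j(s,u)\Big\}\subset\{f_i>0\}.$$
Let $\nu^N$ have density $f\mathbf 1_{O_i}$ on bundle $i$.

On each curve $(i,a)$, a Riemann-sum argument shows that $f\mathbf 1_{O_i}\,\mathrm ds$ converges weakly to $\alpha_if\,\mathrm ds$ as $N\to\infty$. The contribution of that curve to $\mathcal R(\nu^N)\ell$ is its mass times
$$\int_0^1\ell\big(p,\,Q(p),\,\xi_i(Q(p))+a\big)\,\mathrm dp,$$
where $Q$ is its quantile function. The mass converges, and $Q$ converges almost everywhere if the limiting mass is positive. By dominated convergence in $a$, we may fix $N$ such that
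$$|\mathcal R(\nu^N)\ell-\mathcal R(\tilde\nu)\ell|<\eta,\qquad\big|\|\nu^N\|_1-\|\tilde\nu\|_1\big|<\eta. \tag{8}$$

*Step 2: split the bundles into narrow tubes.* Let $\Omega_i$ be $O_i$ in the coordinates $(s,a)$. It is an open subset of the interior of $I_i\times U$. Choose compact sets $F_i\subset\Omega_i$ that together omit less than $\eta$ of the mass of $\nu^N$. Choose smooth functions $\chi_i$ with values in $[0,1]$ and compact support in $\Omega_i$, equal to one near $F_i$. Choose $L$ with every $I_i\subset(-L,L)$.

Let $D=(-\sigma/2,\sigma/2)^d$. For sufficiently small $\sigma$, the following hold for every $i$.

- (i) If $\chi_i(s,c)>0$, then $\{s\}\times(c+\overline D)\subset\Omega_i$.
- (ii) If $(s,a)\in F_i$ and $a\in c+\overline D$, then $\chi_i(s,c)=1$.
- (iii) For $s\in I_i$ and $a\in U$, the slope $\xi_i'(s)+b$ is admissible at $(s,\xi_i(s)+a)$ whenever $b\in\mathbb L$ and $|b|_\infty\le\sigma\|\partial_s\chi_i\|_\infty$.
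- (iv) For each $c\in U$, the curve $\xi_i+c$ on $I_i$ has a smooth extension to $\mathbb R$ with slopes in $\mathbb L$, whose translates by $\overline D$ are admissible on $[-L,L]$.

The first three follow from compactness. For (iv), fix $c_0\in U$ and take a field $v_0+\zeta(\xi_i'-v_0)\in\mathcal V$, where the cutoff $\zeta$ equals one on the graph of $\xi_i+c_0$ and is supported close to it. By Lemma A.1, a solution of this field extends the graph. All sufficiently small translates of the extension are admissible on $[-L,L]$. This proves (iv) for $c$ near $c_0$, and finitely many such neighborhoods cover $U$.

Index the tubes by the finitely many pairs $e=(i,c)$ with $c\in\sigma\mathbb Z^d$ and $\chi_i(\cdot,c)\not\equiv0$. Put $\theta_e=\chi_i(\cdot,c)$, and let $\gamma_e$ be the extension in (iv).

*Step 3: contract each tube outside its own region.* Choose points $o_e\in D\cap\mathbb L$ such that the *cores*
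$$k_e(s)=\gamma_e(s)^{\mathbb L}+o_e$$
are pairwise distinct at every $s\in[-L,L]$. Almost every choice works. Indeed, each difference $o_e-o_{e'}$ must avoid the image of a smooth curve in $\mathbb L$, and that image is null because $\dim\mathbb L\ge2$.

For $\omega\in D$ and $\varepsilon\in[0,1)$, define
$$u^\varepsilon_{e,\omega}(s)=\gamma_e(s)+\omega+(1-\varepsilon)\{1-\theta_e(s)\}(o_e-\omega^{\mathbb L}),\qquad s\in[-L,L]. \tag{9}$$
This point always lies in $\gamma_e(s)+D$, and it equals $\gamma_e(s)+\omega$ where $\theta_e(s)=1$. The curve is admissible on $I_i$ by (i) and (iii). Outside $I_i$ it is a translate of $\gamma_e$, so it is admissible by (iv).

*Step 4: make the tubes disjoint.* At $\varepsilon=0$, the projection of (9) on $\mathbb L$ is $k_e(s)+\theta_e(s)(\omega^{\mathbb L}-o_e)$. At a point with $\theta_e(s)>0$, it equals another core $k_{e'}(s)$ only if
$$\omega^{\mathbb L}=o_e+\frac{k_{e'}(s)-k_e(s)}{\theta_e(s)}. \tag{10}$$
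As $s$ and $e'$ vary, the right-hand side ranges over a null subset of $\mathbb L$, again because $\dim\mathbb L\ge2$. Choose a compact set $W_e\subset D$ containing no solution of (10). Its complement in $D$ can be given arbitrarily small volume.

Let $E_e^\varepsilon$ be the union of the graphs (9) over $\omega\in W_e$. The compact sets $E_e^0$ are pairwise disjoint. To check this, take $e\ne e'$ and fix $s$.

- If $\theta_e(s)=\theta_{e'}(s)=0$, the projections on $\mathbb L$ are distinct cores.
- If exactly one is positive, a common point would solve (10).
- If both are positive and $i\ne i'$, the points lie in the disjoint sets $O_i$ and $O_{i'}$, by (i).
- If both are positive and $i=i'$, the points lie in different open cells of the grid.

Since (9) converges uniformly as $\varepsilon\downarrow0$, we may fix $\varepsilon>0$ such that the sets $E_e^\varepsilon$ are also pairwise disjoint.

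*Step 5: extend to a global field.* Because $\varepsilon>0$, the map $\omega\mapsto u^\varepsilon_{e,\omega}(s)$ is an invertible affine map for each $s$. So the curves (9) of tube $e$ solve $u'=v_e(s,u)$ for a smooth $\mathbb L$-valued field $v_e$. This field is admissible on $E_e^\varepsilon$, and hence on a neighborhood of it.

Take cutoffs $\zeta_e$ with values in $[0,1]$ and disjoint compact supports in these neighborhoods, equal to one on $E_e^\varepsilon$. By convexity of the admissible slopes,
$$v=v_0+\sum_e\zeta_e(v_e-v_0)\in\mathcal V.$$
Each curve (9) with $\omega\in W_e$ is part of a solution of $v$. Different pairs $(e,\omega)$ give different solutions, because their values at $s=-L$ differ.

*Step 6: compare the ranks.* Let $\nu^\circ$ be the restriction of $\nu^N$ to the points with label $(i,c+\omega)$, where $e=(i,c)$ and $\omega\in W_e$, and with $\theta_e(s)=1$. By (ii), these points cover the sets $F_i$, apart from cell boundaries and the values $\omega\notin W_e$. Take the sets $W_e$ in Step 4 large enough that $\|\nu^N-\nu^\circ\|_1<2\eta$.

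The sets $O_i$ are disjoint, so the image of $\nu^\circ$ in $\mathbb R^n$ is the restriction $\mu^\circ$ of $\mu$ to a Borel set. On that set, (9) reduces to $\xi_i(s)+c+\omega$. Two of its points therefore lie on the same solution of $v$ exactly when they have the same bundle label. It follows that $\mathcal R(\nu^\circ)$, computed along the bundles, equals $\mathcal R(\mu^\circ)$, computed along the solutions of $v$.

Lemma A.2, applied along the solutions of $v$, together with (7) and (8), gives
$$|\Pi_v\ell-\mathcal R(\nu^\circ)\ell|\le3(1-\|\nu^\circ\|_1)\le3\int\Big(f-\sum_if_i\Big)^++9\eta.$$
Applied along the bundles, it gives
$$|\mathcal R(\nu^\circ)\ell-\mathcal R(\nu)\ell|\le6\eta+\eta+3\int\Big(\sum_if_i-f\Big)^+.$$
Adding the two bounds completes the proof. ∎

## Appendix D. Proofs of the main results

### D.1 The identified set

*Proof of Proposition 3.2.* For absorbing $G$, the indicator of $\Gamma(z,V)\in G$ is nondecreasing in $z$. Averaging over $V$ gives (3). Convexity of $p\mapsto\Pi((0,p]\times G)$ is preserved by mixtures. It is preserved by weak limits because Lemma A.3 applies to indicators. Finally, the set of all couplings is weakly compact. ∎

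*Proof of Theorem 3.3.* Proposition 3.2 shows that the closure is contained in $\mathcal M$. Conversely, Lemma B.2 and Proposition C.1 place some $\Pi_v$, with $v\in\mathcal V$, in every weak neighborhood of a given $\Pi\in\mathcal M$. By Lemma A.1, $\Pi_v$ comes from an admissible model. ∎

*Proof of Corollary 3.4.* The map $\psi$ is linear and, by Lemma A.3, continuous. The first claim follows from Theorem 3.3 and the compactness of $\mathcal M$. A value strictly between the bounds lies between $\psi(\Pi_v)$ and $\psi(\Pi_{v'})$ for some $v,v'\in\mathcal V$. By Lemma A.1 and the intermediate value theorem, it is attained on the segment joining these fields. ∎

*Proof of Corollary 3.5.* The independent coupling is monotone and has response zero. If $m$ is nondecreasing for $\prec$, then $m(g(z+\delta,a))\ge m(g(z,a))$ in every admissible model.

Conversely, suppose $x\prec x'$ and $m(x')<m(x)$. Let $V$ be uniform on a ball around zero so small that $x+V\prec x'+V$ and $m(x'+V)<m(x+V)$. Take $P$ uniform and independent of $V$. Let $\Pi'$ be the law of $(P,X')$, where $X'=x+V$ if $P\le1/2$ and $X'=x'+V$ otherwise.

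The law $\nu$ of $X'$ has a bounded density with compact support, so $\alpha\nu\le\mu$ for some $\alpha>0$. Then
$$\Pi=\alpha\Pi'+\mathrm{Unif}\otimes(\mu-\alpha\nu) \tag{11}$$
is a monotone coupling, and
$$\psi(\Pi)=\alpha\{\Phi(\delta)-1/2\}\,\mathbb E[m(x'+V)-m(x+V)]<0.$$
By Corollary 3.4, some admissible model has a negative response. ∎

*Proof of Proposition 3.6.* Put $x_A=(0,1)$, $x_B=(1,0)$, $x_C=(3,2)$ and $x_D=(2,3)$. Toss a fair coin, independently of $P$. On heads, take $x_A$ if $P\le2/3$ and $x_C$ otherwise. On tails, take $x_B$ if $P\le1/3$ and $x_D$ otherwise. Add independent $N(0,\sigma^2I_2)$ noise, and call the joint law $\Pi^\sigma$. For $\sigma>0$, it is a monotone coupling for a mixture of four normal laws.

If the proposition were false, there would be admissible models $g_k$, for noise levels $\sigma_k\to0$, with $\Pi_{g_k}\to\Pi^0$. Let $P_1,P_2,P_3$ be uniform on the three thirds of $(0,1)$ and independent of $A$. The points $X_i=g_k(\Phi^{-1}(P_i),A)$ increase in both coordinates with $i$. Say *near* for within $1/10$ in the maximum norm. Each of the following alternatives has probability tending to $1/2$:

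- $X_1$ is near $x_A$, or near $x_B$;
- $X_2$ is near $x_A$, or near $x_D$;
- $X_3$ is near $x_C$, or near $x_D$.

An increasing curve cannot pass near both $x_A$ and $x_B$, or near both $x_C$ and $x_D$. So, apart from vanishing probability, $X_2$ near $x_A$ forces $X_1$ near $x_A$, and $X_2$ near $x_D$ forces $X_3$ near $x_D$. Comparing probabilities shows that the patterns $(x_A,x_A,x_C)$ and $(x_B,x_D,x_D)$ each have probability tending to $1/2$.

For large $k$, one curve of $g_k$ thus passes near $x_A$ and $x_C$, and a different one near $x_B$ and $x_D$. Along an increasing curve, $x_2-x_1$ is a 1-Lipschitz function of $x_1+x_2$. At $x_1+x_2=1.2$, it is positive on the first curve and negative on the second. At $x_1+x_2=4.8$, the signs are reversed. The curves therefore meet, which contradicts the injectivity of $g_k$. ∎

### D.2 Approximate zeros and the Gaussian case

*Proof of Theorem 4.1.* (1) Under the exact zeros, each curve $g(\cdot,a)$ is an open interval of a line parallel to the first axis. It is also closed, because $g$ is a homeomorphism, so it is the whole line. Hence $u$ determines $A$, and $P$ is the conditional rank of $s$ given $u$. This determines the coupling.

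(2) The model $g_0$ satisfies (4). Apply Corollaries 3.4 and 3.5.

(3) The sets $\mathcal M_\tau$ of monotone couplings are compact and shrink as $\tau\downarrow0$. Hence $\bigcap I_\tau=\psi(\bigcap\mathcal M_\tau)$. Take $\Pi\in\bigcap\mathcal M_\tau$ and fix $K$. Apply Lemma B.1 with $\tau$ and $\eta$ tending to zero. The marginals $\nu_k$ are fixed, so the chains converge in law along a subsequence. In the limit, all $K$ points share the same $u$, and $s$ is nondecreasing along the chain.

The coupling $\Pi_K$ is the law of $(P,X_{\lceil KP\rceil})$ with $P$ independent of this chain. Since $w$ is increasing with mean zero, $\psi(\Pi_K)\ge0$. Given $u$, the rank $P$ is uniform and $s$ has its conditional law under $\mu$. By the rearrangement inequality, the conditional mean of $m(s,u)w(P)$ is largest when $P$ is the conditional rank of $s$. Hence $\psi(\Pi_K)\le\psi^0$. Let $K\to\infty$ and use Lemma A.3. Part 2 gives the reverse inclusion.

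(4) Choose $x,x'$ with $m(x')<m(x)$ and with $x'-x$ a positive multiple of the first coordinate vector. The coupling (11) then belongs to every $\mathcal M_\tau$ and has a negative response. The same argument for $-m$ gives a positive response. ∎

*Proof of Corollary 4.2.* A linear model with impact vector in $C$ verifies Assumption 3.1. For any admissible $g$, the vector
$$b=\delta^{-1}\mathbb E[g(Z+\delta,A)-g(Z,A)]=\delta^{-1}\mathbb E[Xw(P)]$$
lies in $\overline C$, and the response is $\delta\Psi b$. The rearrangement inequality gives $c'b\le(c'\Sigma c)^{1/2}$ for every $c$, so $b'\Sigma^{-1}b\le1$.

Conversely, let $b\in C$ satisfy $b'\Sigma^{-1}b\le1$. By Proposition 3.2, the representation $X=bZ+V$ of Section 2.1 gives a monotone coupling with response $\delta\Psi b$. Apply Corollary 3.4 and take closures. ∎

### D.3 Consistency

*Proof of Theorem 5.1.* It suffices to treat deterministic sequences for which the stated convergences hold and the $q$th moments of $\hat m_t$ are bounded by a constant $B^q$. A feasible point of (5) corresponds to a random sequence of $K$ indices whose average marginal is uniform and whose consecutive entries are equal or ordered by $\prec_T$. Call this a *feasible chain*.

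*Step 1: convergence of the relation.* The relation $\prec$ is open because $n_1=n$. We claim that:

- (I) each compact subset of $\prec$ is eventually contained in $\prec_T$;
- (II) every limit of pairs in $\prec_T$ lies in the closure of $\prec$.

Both are immediate in case (a). In case (b), the pairs near a given pair in $\prec$ are joined by curves that lie in one compact set, have bounded velocities, and satisfy the restrictions with a common margin. A finite cover gives (I).

For (II), the connecting graphs have a common Lipschitz constant. Unless the limiting pair is diagonal, and hence in the closure of $\prec$, the Arzelà–Ascoli theorem gives a Lipschitz graph $\xi$ on $[s_0,s_1]$ that joins the pair and along which every $r_j$ is nondecreasing. Put $\epsilon(s)=\varepsilon e^{\Lambda(s-s_0)}$ and define
$$\zeta(s_0)=\xi(s_0),\qquad\zeta'=(1-\epsilon(s))\,\xi'+\epsilon(s)\,v_0(s,\xi).$$
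For $\Lambda\ge1$ and $\epsilon(s_1)\le1$, we have $|\zeta-\xi|\le c_1\epsilon(s)/\Lambda$. Since $v_0$ is strictly admissible and $\nabla r_j$ is locally Lipschitz, almost everywhere
$$\nabla r_j(s,\zeta)'(1,\zeta')\ge(c_2-c_3/\Lambda)\,\epsilon(s),$$
with positive constants that do not depend on $\varepsilon$ or $\Lambda$. Fix $\Lambda>\max(1,c_3/c_2)$. Mollifying $\zeta$ and letting $\varepsilon\to0$ gives admissible curves whose endpoints converge to the given pair.

*Step 2: reduction to fixed $K$.* Let $w^K$ equal $Kw_k$ on bin $k$, and put $e_K=\|w-w^K\|_{q'}$, which tends to zero. From a feasible chain of length $K'$, select the entries in positions $\lceil K'(k-1+V)/K\rceil$, $k=1,\dots,K$, with $V$ independent and uniform on $(0,1)$. This gives a feasible chain of length $K$. In the objective, it replaces $w$ with $w^K$. Hence
$$|\hat\psi_K-\hat\psi_{K'}|\le B\max(e_K,e_{K'}).$$
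It is therefore enough to show, for fixed $K$, that all limit points of $\hat\psi_K$ lie in $[\overline\psi-\|m\|_qe_K,\ \overline\psi]$.

*Step 3: the upper limit.* The laws of the values $(\hat x_t,\hat m_t)$ along optimal chains are tight. Any limit has the form $(X_k,m(X_k))_{k\le K}$, where the laws of the $X_k$ average to $\mu$. By (II), consecutive pairs lie in the closure of $\prec$. The objectives converge by uniform integrability.

Let $G$ be absorbing. If $x\in\overline G$ and $x\prec x'$, openness of $\prec$ puts $x'$ in the interior of $G$. So the boundary of $G$ meets each reference curve at most once and is $\mu$-null. Moreover, if $X_k$ is in the interior of $G$, then $X_{k+1}\in\overline G$. Hence $\mathbb P(X_k\in G)\le\mathbb P(X_{k+1}\in G)$. With $P$ independent of the chain, the law of $(P,X_{\lceil KP\rceil})$ is thus monotone, and the limiting objective is at most $\overline\psi$.

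*Step 4: the lower limit.* Apply Lemma B.1 to a maximizer in $\mathcal M$. The resulting tuple satisfies
$$\sum_kw_k\,\mathbb E\,m(X_k)\ge\overline\psi-\|m\|_qe_K.$$
Couple the law of $(X,m(X))$ with the empirical law so that the distance tends to zero in probability. Move each $(X_k,m(X_k))$ by the corresponding transition kernel. The average marginal becomes the empirical law. Each displacement tends to zero in probability because $\nu_k\le K\mu$, so the objective converges by uniform integrability.

By (I) and inner regularity, the moved tuple is eventually ordered by $\prec_T$ with probability above $1-2\eta$. On the remaining event, replace all its entries with one of them, chosen uniformly at random. This preserves the average marginal and yields a feasible chain. By Hölder's inequality, the objective changes by at most a constant times $\eta^{1/q'}$, where the constant depends only on $K$, $\delta$ and $B$. Let $\eta\to0$. ∎

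## References

Arias, J. E., Rubio-Ramírez, J. F., and Waggoner, D. F. (2018). Inference based on structural vector autoregressions identified with sign and zero restrictions: Theory and applications. *Econometrica*, 86, 685–720.

arXiv:2612.47131. Nonlinear and state-dependent impulse responses in structural VARs: A neural network approach. Preprint.

Brenier, Y., and Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms. *Calculus of Variations and Partial Differential Equations*, 16, 147–164.

Duffy, J. A., and Mavroeidis, S. (2026). Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.

Eckstein, M., and Miller, T. (2017). Causality for nonlocal phenomena. *Annales Henri Poincaré*, 18, 3049–3096.

Gafarov, B., Meier, M., and Montiel Olea, J. L. (2018). Delta-method inference for a class of set-identified SVARs. *Journal of Econometrics*, 203, 316–327.

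Gouriéroux, C., and Lee, Q. (2023). Nonlinear impulse response functions and local projections. arXiv:2305.18145.

Gouriéroux, C., and Lee, Q. (2025). Identification of impulse response functions for nonlinear dynamic models. arXiv:2506.13531.

Hyvärinen, A., and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 429–439.

Kamae, T., Krengel, U., and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Annals of Probability*, 5, 899–912.

Kellerer, H. G. (1984). Duality theorems for marginal problems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 67, 399–432.

Kilian, L., and Murphy, D. P. (2012). Why agnostic sign restrictions are not enough: Understanding the dynamics of oil market VAR models. *Journal of the European Economic Association*, 10, 1166–1188.

Kolesár, M., and Plagborg-Møller, M. (2025). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. arXiv:2411.10415.

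Manski, C. F. (1997). Monotone treatment response. *Econometrica*, 65, 1311–1334.

Milnor, J. (1997). Fubini foiled: Katok's paradoxical example in measure theory. *Mathematical Intelligencer*, 19(2), 30–32.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 470–472.

Shnirelman, A. I. (1994). Generalized fluid flows, their approximation and applications. *Geometric and Functional Analysis*, 4, 586–620.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36, 423–439.

Uhlig, H. (2005). What are the effects of monetary policy on output? Results from an agnostic identification procedure. *Journal of Monetary Economics*, 52, 381–419.

Vianna, G. (2026). Bandwidth-free inference for recursive nonlinear impulse response functions. arXiv:2608.02943.

Virolainen, S. (2026). A fully nonlinear structural vector autoregressive model identified via independent innovation analysis. arXiv:2608.03486.
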